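\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\oh}{\mathrm{o}}

\title{The smallest detectable turn in a Linear Walk at constant speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Linear Walk of Plomer et al.\ describes a planar track as a polygonal path observed with independent Gaussian errors. Their change point method needs long sections between changes. We show that at constant speed a change of direction can be detected without any such condition, and we determine how small it may be. For $T$ steps, a fixed and known error variance, and a turn in the middle half of the track, the critical angle has order $(\log T)^{1/6}T^{-1/12}$ when the number and spacing of the other turns are unrestricted. We find the exact limit of the maximin power and a test that attains it. We also obtain the minimax rates when sections have a minimal length and the speed varies in a band, and when a track of constant speed has at most $k\ge3$ turns.
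\end{abstract}

\section{Introduction}

\subsection{Motivation}

Plomer, Ernst, Gebhardt, Schleiff, Neininger and Schneider \cite{Plomer} introduced the Linear Walk (LW) for organelles that move along nearly straight structures in plant cells. They detect changes by comparing the velocities estimated in two adjacent windows. They recommend windows of at least $30$ observations and note that their procedure misses changes in faster succession, although their data suggest that such changes occur. They also consider testing for changes of direction at constant speed, and point out that changes of speed disturb this test.

These observations raise a question about the model itself. How small can a turn be, and how closely can other turns surround it, before no test can tell the track from a straight one? A detour of two steps with a small angle moves one point sideways by much less than the measurement error, so it may seem invisible. At constant speed, however, a detour also takes time. The organelle falls behind, and it cannot accelerate to catch up. We determine how much this delay reveals.

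\subsection{State of the art}

Changes of slope in a scalar signal are treated in \cite{BCF,FML,MF,KOC,YCX}. The guarantees in this literature tie the size of a change to the distance from its neighbours. For example, \cite{BCF} requires a change of slope of order at least $\sigma h^{-3/2}\sqrt{\log T}$, where $h$ is the minimal spacing and $\sigma$ the noise level. For vector valued tracks, Do, Do and McKinley \cite{DDM} recently proved consistency and a localisation rate for a penalised likelihood estimator. They assume a fixed number of sections, each of length proportional to $T$. None of these results uses a constraint on the speed to detect a turn. To our knowledge, no consistent test was known for angles tending to zero, at a fixed noise level, without a spacing condition.

Our proofs use several established ideas. Quadratic tests with a Gaussian limit of the minimax power, and the mixture method for lower bounds, go back to Ermakov and Ingster \cite{Ermakov,IS}. Sharp constants for scan tests were obtained by Lepski and Tsybakov \cite{LT} and by D\"umbgen and Spokoiny \cite{DS}. Our scan combines two one-sided triangular kernels, which D\"umbgen \cite{Duembgen} used for monotone regression functions. Our quadratic statistic is a mean square successive difference \cite{vN}. That unresolved turns shorten the apparent path is familiar in ecology \cite{Rowcliffe}, and storing length in small oscillations is the idea behind Nash's $C^1$ embeddings \cite{Nash}. The new point is that constant speed forces a track with a turn to produce either a dense transverse signal or a localised longitudinal one, and that the trade-off between the two can be solved exactly.

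\subsection{Aims and plan of the paper}

Our first aim is the exact detection boundary at constant speed, with no restriction on the number or spacing of turns. We assume throughout that the error variance is known and that the turn to be detected lies in the middle half of the track. Section~\ref{sec:model} states the model, Section~\ref{sec:test} defines a test, and Theorem~\ref{thm:sharp} shows that no test has a larger asymptotic worst case power.

Our second aim is to find how the boundary depends on the assumptions. Theorem~\ref{thm:h} gives the minimax rate for sections of length at least $h$ and speeds in a band of relative width $\rho\le1/2$. At constant speed and fixed noise level, the rate of the moving window approach can be improved precisely when $h$ is of smaller order than $(T\log^4T)^{1/7}$. Theorem~\ref{thm:k} gives the rate for at most $k\ge3$ turns at constant speed. The proofs are in the appendix.

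\section{The Linear Walk and the testing problem}\label{sec:model}

\subsection{Notation and model assumptions}

We observe
\[
X_i=e_i+\sigma Z_i,\qquad i=0,\dots,T,
\]
where the $Z_i$ are independent and standard normal in $\mathbb R^2$, and $\sigma>0$ is known. As in \cite{Plomer}, the deterministic sequence $e=(e_i)$ is called the expected process (EP). Its steps are $\mu_i:=e_i-e_{i-1}\neq0$, and the observed increments are $Y_i:=X_i-X_{i-1}$.

A time $c$ is a change point if $\mu_{c+1}\ne\mu_c$. The change points divide the steps into sections. We write $\Phi$ for the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$.

\begin{definition}[Hypotheses]
An EP has a \emph{$\theta$-turn} if, for some $c\in[T/4,3T/4]$, the angle in $[0,\pi]$ between $\mu_c$ and $\mu_{c+1}$ is at least $\theta$. Let $\mathcal H_0$ be the set of all EPs without change points. Let $\mathcal H_1(r,\theta)$ be the set of all EPs that have a $\theta$-turn and satisfy $\|\mu_i\|=r$ for every $i$.
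\end{definition}

A \emph{tent} of angle $\theta$ and half-length $h$ consists of $h$ steps in direction $\theta/2$ followed by $h$ steps in direction $-\theta/2$, or of the mirror image of this path. With step length $r$, it returns to the horizontal line on which it started. Relative to straight movement it is delayed by the distance $2hr(1-\cos(\theta/2))$.

\subsection{Discussion of the model assumptions}

The null hypothesis contains every speed, so a track is not suspicious merely because it advances slowly. The alternative allows a change of direction at every step. Some restriction on the position of the turn is necessary, because a turn at time $1$ can be removed by moving $e_0$ alone.

Both the constraint on the speed and the error structure of the LW matter. If the speed were free, a tent of half-length $1$ could be run with step length $r/\cos(\theta/2)$. This would move a single point of a straight EP by $r\tan(\theta/2)$. In the random walk model of \cite{Plomer}, where the increments are independent, such a tent changes only the means of two increments, each by $\Oh(r\theta)$, even at constant speed. In both cases the total variation distance from a straight track tends to zero with $\theta$, whatever the value of $T$.

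\section{Statistical tests and lower bounds}

\subsection{The idea and the limits of moving windows}\label{sec:idea}

The kernel statistic of \cite{Plomer} is built from differences of least squares slopes in two adjacent windows of equal size. Consider the zigzag
\[
e_i=\big(ir\cos(\theta/2),\ (-1)^i(r/2)\sin(\theta/2)\big)^t,
\]
which belongs to $\mathcal H_1(r,\theta)$. In a window of odd size, the slope of $(-1)^i$ vanishes by symmetry. In two adjacent windows of even size, the slopes agree. Hence all these differences, over all times and window sizes, have the same joint law as under $\mathcal H_0$. A test based on them and on the true $\sigma$ has power equal to its size against this track.

The following heuristic suggests what a test must measure. A tent of half-length $1$ causes a delay of order $\theta^2$. To conceal it, a track can oscillate slightly, so that its mean advance per step is only $r(1-\eps)$. We call $\eps$ the \emph{slack}. Near the tent, the track runs straight for about $\theta^2/\eps$ steps and makes up the loss.

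The oscillations inflate the squared transverse increments, which is visible if $\eps\gg T^{-1/2}$. The loss and recovery leave a longitudinal sawtooth with squared norm of order $\theta^6/\eps$, which is visible if $\theta^6/\eps\gg\log T$. No slack escapes both effects if $\theta^6\gg T^{-1/2}\log T$.

\subsection{The statistical test}\label{sec:test}

Let $\hat\mu:=(X_T-X_0)/T$ and $u:=\hat\mu/\|\hat\mu\|$, and let $u^\perp$ be the rotation of $u$ by $\pi/2$. We measure the transverse oscillation by
\[
Q^\perp:=\frac1{\sigma^2\sqrt{12T}}\sum_{i=2}^{T-1}\big(\langle Y_i-\hat\mu,u^\perp\rangle^2-2\sigma^2\big),
\]
and define $Q^\parallel$ in the same way with $u$ in place of $u^\perp$.

The delay is measured by $D_i:=i\|\hat\mu\|-\langle X_i,u\rangle$. Put $g:=\lceil T^{1/3}\rceil$. For $w\in\{g,2g,\dots,\lceil\log T\rceil g\}$ and multiples $t$ of $g$ with $w\le t\le T-2g-w$, let
\[
S_{t,w}:=\frac{\sum_{j=0}^{w-1}(w-j)(D_{t+2g+j}-D_{t-j})}{\sigma\sqrt{w(w+1)(2w+1)/3}}.
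\]

\begin{definition}[The test $\varphi_T^*$]
For $\alpha\in(0,1)$, the test $\varphi_T^*$ rejects if
\[
Q^\perp>z_\alpha,\quad\text{or}\quad Q^\parallel>\log T,\quad\text{or}\quad
\max_{t,w}S_{t,w}>\sqrt{\tfrac43\log T+4\log\log T}.
\]
\end{definition}

The test uses neither the speed nor the angle to be detected.

\subsection{The limiting power}

\begin{theorem}[Exact detection boundary]\label{thm:sharp}
Fix $r,\sigma,a>0$ and $\alpha\in(0,1)$, and put
\[
\theta_T:=a\Big(\frac\sigma r\Big)^{2/3}\frac{(\log T)^{1/6}}{T^{1/12}},
\qquad \Delta:=\frac{a^6}{1024\sqrt3}.
\]
\begin{enumerate}
\item[(i)] As $T\to\infty$, we have $\sup_{e\in\mathcal H_0}\E_e\varphi_T^*\to\alpha$ and
\[
\inf_{e\in\mathcal H_1(r,\theta_T)}\E_e\varphi_T^*\to\Phi(\Delta-z_\alpha).
\]
\item[(ii)] Every sequence of tests $\varphi_T$ with $\limsup_T\sup_{e\in\mathcal H_0}\E_e\varphi_T\le\alpha$ satisfies
\[
\limsup_{T\to\infty}\ \inf_{e\in\mathcal H_1(r,\theta_T)}\E_e\varphi_T\le\Phi(\Delta-z_\alpha).
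\]
\end{enumerate}
\end{theorem}

The alternatives are nested in $\theta$. Hence angles of larger order than $(\log T)^{1/6}T^{-1/12}$ are detected with probability tending to one, uniformly over all tracks of step length $r$. For angles of smaller order, no test has an asymptotic worst case power above its level.

The proof is given in Appendices~\ref{app:upper} and~\ref{app:lower}. The lower bound needs random oscillations of exactly constant step length. They must have the least detectable spectrum and advance so evenly that the longitudinal coordinate does not reveal them. We build them from sine waves of random frequency, with a correcting tent at each end.

\subsection{Longer sections, varying speed and few change points}

\begin{definition}[Minimax risk]
Given $r>0$, let $\mathcal E(h,\rho,k)$ be the set of EPs with at most $k$ change points, with at least $h$ steps in every section, and with all step lengths in $[(1-\rho)r',r']$ for some $r'\in[r/2,r]$. Let $\mathcal E_0$ consist of its members with constant direction, and $\mathcal E_1(\theta)$ of its members with a $\theta$-turn. The minimax risk is
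\[
R_{h,\rho,k}(\theta):=\inf_\varphi\Big\{\sup_{e\in\mathcal E_0}\E_e\varphi+\sup_{e\in\mathcal E_1(\theta)}\E_e(1-\varphi)\Big\}.
\]
\end{definition}

For $\rho>0$, changes of speed are thus allowed under both hypotheses. The choice $k=T$ places no restriction on the number of change points.

\begin{theorem}[Minimal section length and varying speed]\label{thm:h}
Let $h\in\mathbb N$, $\rho\in[0,1/2]$ and $r,\sigma>0$. Put
\[
N:=\frac Th,\qquad\lambda:=\frac{\sigma}{rh^{3/2}},\qquad\eps:=\rho+\frac{\lambda^2}{\sqrt N},
\]
and
\begin{equation}\label{eq:psi}
\psi:=\min\Big\{\lambda\sqrt{\log N},\ \big(\lambda^2\eps\log N\big)^{1/6}\Big\}.
\end{equation}
For every $\delta\in(0,1)$ there are positive constants $c_*,C_*,N_0$, depending only on $\delta$, such that for $N\ge N_0$ and $\theta\in(0,\pi]$,
\begin{align*}
R_{h,\rho,T}(\theta)&\le\delta&&\text{if }\theta\ge C_*\psi,\\
R_{h,\rho,T}(\theta)&\ge1-\delta&&\text{if }\theta\le c_*\min\{1,\psi\}.
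\end{align*}
\end{theorem}

For fixed $\sigma/r$ and $\rho=0$, the two terms in \eqref{eq:psi} have the orders
\[
h^{-3/2}(\log N)^{1/2}\qquad\text{and}\qquad h^{-11/12}\,T^{-1/12}(\log N)^{1/6}.
\]
They cross at $h\asymp(T\log^4T)^{1/7}$.

The first term is the rate of moving windows. Indeed, with window size $h\ge2$ and the true variance, the kernel statistic of \cite{Plomer} is normal with identity covariance. Its mean is zero for a straight track of constant speed and has norm of order at least $\theta/\lambda$ at a $\theta$-turn. For $\rho=0$ and $h\le\sqrt T$, a union bound therefore shows that it attains the first rate. In this range it is rate optimal above the crossing point. Below that point the delay yields a better rate.

For fixed $\sigma/r$ and $h=1$, we obtain $\psi\asymp((\rho+T^{-1/2})\log T)^{1/6}$. The rate of Theorem~\ref{thm:sharp} thus tolerates relative speed fluctuations of order $T^{-1/2}$. Some sequence of angles tending to zero remains consistently detectable if and only if $\rho\log T\to0$.

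\begin{theorem}[Bounded number of change points]\label{thm:k}
For $3\le k\le T$ put
\[
\eps:=\min\{k^{5/4}T^{-3/2},\,T^{-1/2}\},\qquad\psi:=(\eps\log k)^{1/6}.
\]
For every $\delta\in(0,1)$ there are positive constants $c_*,C_*,T_0$, depending only on $\delta$ and $\sigma/r$, such that for $T\ge T_0$ and $\theta\in(0,\pi]$,
\[
R_{1,0,k}(\theta)\le\delta\ \text{ if }\theta\ge C_*\psi,\qquad
R_{1,0,k}(\theta)\ge1-\delta\ \text{ if }\theta\le c_*\psi.
\]
\end{theorem}

The critical angle has order $T^{-1/4}k^{5/24}(\log k)^{1/6}$ up to $k=T^{4/5}$, where it reaches the order in Theorem~\ref{thm:sharp}. Theorems~\ref{thm:h} and~\ref{thm:k} are proved in Appendices~\ref{app:rateupper} and~\ref{app:ratelower}.

\section{Discussion}

In the LW at constant speed, the presence of a turn can be established even when its sideways displacement is far below the noise level. The evidence lies in the progress along the direction of movement. This gives a further reason for the bivariate view taken in \cite{Plomer}: the apparent speed is informative even if only the direction changes.

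Our results concern detection. They do not count or locate closely spaced turns. Moreover, a short pause causes the same delay as a short detour, so a rejection indicates a turn only under an assumption on the speed. Theorem~\ref{thm:h} quantifies how strong this assumption must be.

The tests use the true $\sigma$, and those for Theorems~\ref{thm:h} and~\ref{thm:k} also use the parameters of the class. The lower bounds remain valid without this knowledge, but we have not shown that they can then be attained. Finally, the worst case rate is very slow. For tracks of a few hundred observations, Theorem~\ref{thm:sharp} describes a limit of the model rather than a practical threshold.

\appendix

\section{Two bounds for Gaussian mixtures}

Dividing the observations by $r$, we assume $r=1$ throughout the appendix. For a random vector $\xi$, let $P_\xi$ be the law of $\xi+Z$, where $Z$ is standard normal and independent of $\xi$. Let $\xi'$ be an independent copy of $\xi$. We use the standard relations
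\begin{equation}\label{eq:chi}
4\,\TV(P_\xi,P_0)^2\le\chi^2(P_\xi,P_0)=\E\exp\langle\xi,\xi'\rangle-1.
\end{equation}

\begin{lemma}\label{lem:mix}
\begin{enumerate}
\item[(a)] Let $\xi$ consist of independent centred blocks $\xi_j$ with $\|\xi_j\|\le1$, and put $\Gamma:=\sum_j\E\langle\xi_j,\xi_j'\rangle^2$. Then $\TV(P_\xi,P_0)\le\frac12\sqrt{\exp(\Gamma)-1}$.
\item[(b)] Let $\xi$ be uniform on $M$ orthogonal vectors with squared norms at most $F$. Then, for $1<p\le2$,
\[
\TV(P_\xi,P_0)\le4\big(\exp(pF/2)/M\big)^{1-1/p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:chi} and $\exp(x)\le1+x+x^2$ for $|x|\le1$.

In (b), the likelihood ratio $\Lambda$ is, under $P_0$, the average of $M$ independent variables $\Lambda_j$ with $\E\Lambda_j=1$ and $\E\Lambda_j^p\le\exp(p(p-1)F/2)$. The inequality of von Bahr and Esseen \cite{vBE} states that $\E|\sum U_j|^p\le2\sum\E|U_j|^p$ for independent centred $U_j$ and $1\le p\le2$. It gives $\E|\Lambda-1|^p\le8(\exp(pF/2)/M)^{p-1}$. Now use $\TV=\frac12\E|\Lambda-1|$.
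\end{proof}

\section{Proof of Theorem \ref{thm:sharp}(i)}\label{app:upper}

We prove the statement on the level and the lower bound on the power. Part (ii) then gives the limit. Here and in Appendix~\ref{app:lower}, let
\[
J:=2(1-\cos(\theta_T/2))\sim\frac{\theta_T^2}4,\qquad \eps_*:=\frac{J^3}{16\sigma^2\log T}.
\]
By the definition of $\theta_T$,
\begin{equation}\label{eq:scales}
\frac{\eps_*\sqrt T}{\sqrt3\,\sigma^2}\to\Delta,\qquad \frac J{\eps_*}\asymp(T\log T)^{1/3}.
\end{equation}

We condition on $(X_0,X_T)$. This fixes $\hat\mu$ and $u$ and does not change the law of $X_1,\dots,X_{T-1}$. Let $\zeta:=\sigma(Z_T-Z_0)/T$. We may assume $\|\zeta\|\le(\log T)/T$, since this event has probability tending to one. All estimates below are uniform in $e$ and in such values of $(X_0,X_T)$.

Each $S_{t,w}$ is now normal with variance one. For the quadratic statistics put
\[
x^\perp:=\frac1{\sigma^2\sqrt{12T}}\sum_{i=2}^{T-1}\langle\mu_i-\hat\mu,u^\perp\rangle^2,
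\]
and define $x^\parallel$ analogously. Expanding the squares gives, for either direction,
\begin{equation}\label{eq:Q}
Q=x+\Xi_T+\oh_{\mathbb P}(1+x).
\end{equation}
Here $\Xi_T$ is the pure noise term, whose law depends only on $T$. It converges to $\mathcal N(0,1)$ by the central limit theorem for $1$-dependent sequences, since squared successive differences of independent standard normal variables have variance $8$ and lag one covariance $2$. The last term in \eqref{eq:Q} is the cross term, which is centred with variance at most $16x/\sqrt{12T}$.

\subsection{The level}

Under $\mathcal H_0$ we have $\mu_i-\hat\mu=-\zeta$. Thus $x^\perp,x^\parallel\to0$, and the first two rejection events have probabilities tending to $\alpha$ and $0$. The means of the $S_{t,w}$ are $\Oh(\|\zeta\|w^{3/2})=\Oh(T^{-1/2}\log^{5/2}T)$. There are at most $T^{2/3}\lceil\log T\rceil$ pairs $(t,w)$. Each exceeds the threshold with probability $\Oh(T^{-2/3}\log^{-2}T)$, so the third event has probability tending to zero.

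\subsection{The power}

Let $e\in\mathcal H_1(1,\theta_T)$. Put $d_i:=1-\langle\mu_i,u\rangle\in[0,2]$ and $\hat\eps:=1-\|\hat\mu\|$. Since $\sum_{i=1}^T\mu_i=T(\hat\mu-\zeta)$,
\begin{equation}\label{eq:sumd}
\sum_{i=2}^{T-1}d_i=T\hat\eps+\Oh(\log T).
\end{equation}
The conditional mean of $D_i-D_{i-1}$ is $d_i-\hat\eps$. Suppose that $\hat\eps\le\eps'$ for some $\eps'\ge0$, and that $\sum_{t<i\le t+2g}d_i\ge J'$. As all $d_i$ are nonnegative, $D_{t+2g+j}-D_{t-j}$ then has mean at least $J'-\eps'(2g+2j)$. Using $\sum_j(w-j)=w(w+1)/2$ and $\sum_j2j(w-j)=(w^3-w)/3$, we obtain
\begin{equation}\label{eq:S}
\E[S_{t,w}\mid X_0,X_T]\ge\frac1\sigma\sqrt{\frac{3w}8}\,\Big(J'-\eps'\Big(2g+\frac{2w}3\Big)\Big)
\end{equation}
whenever the right side is positive. Fix $\eta\in(0,1)$. We distinguish four cases.

\emph{Case 1: $\hat\eps\le(1-\eta)\eps_*$.} At the turn,
\[
d_c+d_{c+1}\ge2-\|\mu_c+\mu_{c+1}\|\ge J.
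\]
Take $t=g\lfloor(c-1)/g\rfloor$, and let $w$ be a multiple of $g$ nearest to $J/(2\eps_*)$. By \eqref{eq:scales}, $w/g\asymp(\log T)^{1/3}$. Hence this pair is used by the test, $w\sim J/(2\eps_*)$ and $g=\oh(w)$. The bound \eqref{eq:S} becomes
\[
\Big(1+\frac\eta2+\oh(1)\Big)\sqrt{\frac{J^3}{12\sigma^2\eps_*}}
=\Big(1+\frac\eta2+\oh(1)\Big)\sqrt{\tfrac43\log T}.
\]
The test rejects with probability tending to one.

\emph{Case 2: $\hat\eps>T^{-1/2}\log^2T$.} We have $\|\mu_i-\hat\mu\|^2=\hat\eps^2+2\|\hat\mu\|d_i$. By \eqref{eq:sumd}, these terms sum to $T\hat\eps(1+\|\hat\mu\|)+\Oh(\log T)$. So $x^\perp+x^\parallel$ is at least of order $\log^2T$. By \eqref{eq:Q}, the test rejects with probability tending to one.

\emph{Case 3: neither case above holds, and $d_i\ge\eta$ for some $i\in[4g,T-4g]$.} Take $w=g$ and $t=g\lfloor(i-1)/g\rfloor$. Since $g\hat\eps\to0$, the bound \eqref{eq:S} has order $T^{1/6}$. Again the test rejects with probability tending to one.

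\emph{Case 4: none of the above holds.} For $i\in[4g,T-4g]$,
\[
\langle\mu_i-\hat\mu,u^\perp\rangle^2=d_i(2-d_i)\ge(2-\eta)d_i.
\]
The other steps contribute $\Oh(T^{1/3})$ to \eqref{eq:sumd}. With $\hat\eps>(1-\eta)\eps_*$ and \eqref{eq:scales}, this gives $x^\perp\ge(1-\eta)^2\Delta-\oh(1)$. By \eqref{eq:Q}, the rejection probability is at least $\Phi((1-\eta)^2\Delta-z_\alpha)-\oh(1)$.

Letting $\eta\downarrow0$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:sharp}(ii)}\label{app:lower}

Fix $\eta\in(0,1)$ and an even integer $B\ge4$. Let $\ell$ be the largest multiple of $B+4$ not exceeding $(1-\eta)J/\eps_*$, and put
\[
\eps:=J/\ell\sim\eps_*/(1-\eta).
\]
Our null EP is $e_i^0:=(i(1-\eps),0)^t$. We describe an EP $e$ by its standardised deviation $(e-e^0)/\sigma$. The delay of a unit step is one minus its first coordinate. A forward unit step with second coordinate $y$ has delay $y^2/2+\Oh(y^4)$. Constants in $\Oh(\cdot)$ may depend on the fixed parameters, including $B$.

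\subsection{A random block with prescribed delay}

Let $\Omega:=\{\pi l/B:1\le l\le B-1\}$. For an integer $m$, the sum $\sum_{\omega\in\Omega}\cos(m\omega)$ equals $0$ if $m$ is odd, $B-1$ if $2B$ divides $m$, and $-1$ otherwise. Since $\sin^4(\omega/2)=\frac38-\frac12\cos\omega+\frac18\cos2\omega$, we obtain
\begin{align}
G:=\sum_{\omega\in\Omega}\sin^4(\omega/2)&=\frac{3B}8-\frac12,\nonumber\\
\sum_{\omega\in\Omega}\sin^4(\omega/2)\cos((2j-1)\omega)&=\frac12-\frac B4\mathbf 1_{\{j\in\{1,B\}\}},\qquad1\le j\le B.\label{eq:trig}
\end{align}

Draw $\omega\in\Omega$ with probability $\sin^4(\omega/2)/G$, and put $A:=\sqrt{32G/(3B)}$. The \emph{wave} is the path of $B$ forward unit steps whose points have the second coordinates
\[
y_j=\pm\sqrt\eps\,\frac{A\sin(j\omega)}{2\sin(\omega/2)},\qquad j=0,\dots,B.
\]
Here $y_0=y_B=0$ and $y_j-y_{j-1}=\pm\sqrt\eps A\cos((j-\frac12)\omega)$. Thus step $j$ has delay
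\[
\frac{\eps A^2}4\big(1+\cos((2j-1)\omega)\big)+\Oh(\eps^2).
\]
For every $\omega\in\Omega$ the cosines sum to zero over $j$, so the total delay is $(B-\frac43)\eps+\Oh(\eps^2)$. By \eqref{eq:trig}, the expected delay of step $j$ is $\eps/3$ for $j\in\{1,B\}$ and $\eps$ otherwise, up to $\Oh(\eps^2)$.

A \emph{block} consists of a tent of half-length $1$, the wave, and a second such tent. The three parts have independent uniform signs, independent of $\omega$. Both tents have the same angle, chosen given $\omega$ so that the delay of the block is exactly $(B+4)\eps$. Each tent then has delay $\frac83\eps+\Oh(\eps^2)$ and squared height $\frac83\eps+\Oh(\eps^2)$. A block that starts on $e^0$ also ends on $e^0$.

\subsection{The information in the blocks}

Let $\xi$ be the standardised deviation on one block. Its longitudinal coordinates are $\Oh(\eps)$, and its transverse coordinates are centred and $\Oh(\sqrt\eps)$. By the expected delays above, the longitudinal means after steps $1,\dots,B+4$ are
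\[
\frac\eps\sigma\Big(-\frac13,-\frac23,0,\dots,0,\frac23,\frac13,0\Big)+\Oh(\eps^2).
\]
Hence $\|\E\xi\|^2\sim10\eps^2/(9\sigma^2)$.

The vectors $(\sin(j\omega))_{1\le j<B}$, $\omega\in\Omega$, are orthogonal with squared norm $B/2$. So the covariance matrix of $(y_j)_{1\le j<B}$ has the eigenvalues $\frac43\eps\sin^2(\omega/2)$. Adding the two tents, we find for the Frobenius norm
\[
\|\E\xi\xi^t\|_{\mathrm F}^2\sim\frac{\eps^2}{\sigma^4}\Big(\frac{16}9G+2\cdot\frac{64}9\Big)=\frac{\eps^2}{\sigma^4}\cdot\frac{2B+40}3.
\]
By \eqref{eq:chi}, $\chi^2(P_\xi,P_0)=\|\E\xi\|^2+\frac12\|\E\xi\xi^t\|_{\mathrm F}^2+\Oh(\eps^3)$. With $n:=\lceil T/(B+4)\rceil$ and \eqref{eq:scales}, it follows that
\begin{equation}\label{eq:info}
n\,\chi^2(P_\xi,P_0)\to\Delta_{B,\eta}^2:=\frac{\Delta^2}{(1-\eta)^2}\cdot\frac{B+20+10\sigma^2/3}{B+4}.
\end{equation}

Write the likelihood ratio of one block as
\[
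1+U(z)=\E_\xi\exp\big(\langle\xi,z\rangle-\|\xi\|^2/2\big).
\]
Since $\|\E\xi\|=\Oh(\eps)$ and $\|\xi\|^2=\Oh(\eps)$, Taylor's formula gives $|U(z)|\le C\eps(1+\|z\|^2)\exp\|z\|$. Thus $\E|U|^3=\Oh(T^{-3/2})$ under $P_0$.

For $n$ independent blocks, Lyapunov's theorem shows that $\sum U_j$ converges in law to $\mathcal N(0,\Delta_{B,\eta}^2)$. The same moment bound gives $\sum U_j^2\to\Delta_{B,\eta}^2$ and $\sum|U_j|^3\to0$ in probability. The log-likelihood ratio therefore converges to $\mathcal N(-\Delta_{B,\eta}^2/2,\Delta_{B,\eta}^2)$ under the null. By the Neyman--Pearson lemma and Le Cam's third lemma, tests of $P_0^{\otimes n}$ against $P_\xi^{\otimes n}$ with asymptotic level $\alpha$ have asymptotic power at most
\begin{equation}\label{eq:NP}
\Phi(\Delta_{B,\eta}-z_\alpha).
\end{equation}

\subsection{Inserting the turn}

Concatenate $n$ independent blocks and cut the path at time $T$. Fix $M:=\lfloor T/(\ell\log T)\rfloor$ disjoint windows in $[T/4,3T/4]$, each consisting of $\ell/(B+4)$ consecutive blocks. Choose one window uniformly. Replace its steps by $\ell/2-1$ steps $(1,0)^t$, a tent of angle $\theta_T$ and half-length $1$, and $\ell/2-1$ further steps $(1,0)^t$.

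The delay of this window is $J=\ell\eps$, as it was before, so the rest of the path is unchanged. The resulting EP lies in $\mathcal H_1(1,\theta_T)$. Let $P^{(1)}$ be the law of the observations under this prior.

In the chosen window, the nonzero longitudinal deviations from $e^0$ are $\pm j\eps$ for $1\le j<\ell/2$. The only transverse deviation has size $\sin(\theta_T/2)$. The standardised deviation in the window therefore has squared norm at most
\[
F:=\frac{\eps^2\ell^3/12+\theta_T^2/4}{\sigma^2}=\frac{J^2\ell}{12\sigma^2}+\oh(1)\le(1-\eta)\tfrac43\log T+\oh(1).
\]
As $\log M\sim\frac23\log T$, we have $F\le(2-\eta)\log M$ for large $T$.

Let $P^{(2)}$ arise from $P^{(1)}$ by setting the deviation to zero in the other $M-1$ windows. Let $P^{(3)}$ arise by setting it to zero in all $M$ windows. The windows contain $\oh(n)$ blocks. So $\TV(P^{(1)},P^{(2)})\to0$ by convexity, \eqref{eq:chi} and \eqref{eq:info}.

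Under $P^{(2)}$ and $P^{(3)}$, the observations outside the windows have the same law and are independent of those inside. Lemma~\ref{lem:mix}(b), with $p>1$ such that $p(2-\eta)<2$, gives $\TV(P^{(2)},P^{(3)})\to0$.

Finally, take standardised observations on $n$ blocks, overwrite the windows with fresh noise, and discard all times after $T$. This randomisation maps $P_0^{\otimes n}$ to the null law and $P_\xi^{\otimes n}$ to $P^{(3)}$. The observation $X_0$ has the same law in all cases. Hence \eqref{eq:NP} bounds the asymptotic power against $P^{(3)}$, and thus against $P^{(1)}$. The worst case power is at most the power against $P^{(1)}$. Let $B\to\infty$ and $\eta\downarrow0$. \qed

\section{Upper bounds in Theorems \ref{thm:h} and \ref{thm:k}}\label{app:rateupper}

Here and in Appendix~\ref{app:ratelower}, $C$ denotes constants with the dependence allowed in the respective theorem.

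\subsection{Averaged velocities}

For an integer $1\le m\le T/6$, let $n_m:=\lfloor(T+1)/m\rfloor-1$ and $s_m:=\sigma m^{-3/2}$. For $0\le j<n_m$ define
\begin{align*}
V_j^{(m)}&:=\frac1{m^2}\sum_{l=0}^{m-1}(X_{(j+1)m+l}-X_{jm+l}),\\
\nu_j^{(m)}&:=\E V_j^{(m)}=\sum_i\frac{(m-|i-(j+1)m|)_+}{m^2}\,\mu_i.
\end{align*}
Thus $\nu_j^{(m)}$ is a convex combination of the steps $jm+1,\dots,jm+2m-1$. We call $j$ \emph{clean} if these steps lie in one section. The error $V_j^{(m)}-\nu_j^{(m)}$ equals $s_m(Z'_{j+1}-Z'_j)$ with independent standard normal vectors $Z_j'$.

Let $\bar V$ and $\bar\nu$ be the averages of $V_j^{(m)}$ and $\nu_j^{(m)}$ over $j$. Put $H:=\sum_j\|\nu_j^{(m)}-\bar\nu\|^2$. Let $\hat H$ be $\sum_j\|V_j^{(m)}-\bar V\|^2$ minus its expectation for an EP without change points. The covariance matrix of the errors has norm at most $4s_m^2$. So $\hat H$ has mean $H$ and variance at most $64n_ms_m^4+16s_m^2H$.

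By Gaussian tail bounds and Chebyshev's inequality, there is $C_1=C_1(\delta)$ such that each of the following holds with probability at least $1-\delta/6$:
\begin{gather}
\max_j\|V_j^{(m)}-\nu_j^{(m)}\|\le C_1s_m\sqrt{\log(T/m)},\label{eq:E1}\\
\|\bar V-\bar\nu\|\le C_1s_m/n_m,\label{eq:E2}\\
|\hat H-H|\le H/2+C_1s_m^2\sqrt{n_m}.\label{eq:E3}
\end{gather}

\subsection{A test on two scales}

Take a second integer scale $w$ with $4h\le w\le T/6$, and put
\[
\tau:=C_1\big(s_w\sqrt{\log(T/w)}+s_m/n_m\big).
\]
Reject if
\[
\hat H>2n_m\rho^2+C_1s_m^2\sqrt{n_m}\qquad\text{or}\qquad\min_j\|V_j^{(w)}\|<\|\bar V\|-\rho-\tau.
\]
We work on the event that \eqref{eq:E1} holds at scale $w$ and that \eqref{eq:E2} and \eqref{eq:E3} hold at scale $m$. It has probability at least $1-\delta/2$.

Under $\mathcal E_0$, all convex combinations of steps lie on a segment of length at most $\rho$. So $H\le n_m\rho^2$, and the test accepts.

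Now let $e$ have a $\theta$-turn at $c$. All steps have length at least $1/4$, and $1-\cos(\theta/2)\ge\theta^2/10$ on $[0,\pi]$. Hence
\[
\|\mu_c+\mu_{c+1}\|\le2r'-\tfrac12(1-\cos(\theta/2))\le2r'-\theta^2/20.
\]
Choose $j$ with $|(j+1)w-c|\le w/2$. Each of the steps $c-h+1,\dots,c+h$ has weight at least $1/(4w)$ in $\nu_j^{(w)}$. Therefore $\|\nu_j^{(w)}\|\le r'-h\theta^2/(80w)$. If the test accepts, we conclude that
\begin{equation}\label{eq:accept}
H\le4n_m\rho^2+4C_1s_m^2\sqrt{n_m},\qquad
\frac{h\theta^2}{80w}\le(r'-\|\bar\nu\|)+\rho+2\tau.
\end{equation}
It suffices to choose $m$ and $w$ such that \eqref{eq:accept} implies $\theta\le C\psi$.

\subsection{Theorem \ref{thm:h}}

Let $L:=\log N$ and $m:=\lceil h/6\rceil$. Then $s_m\le C\lambda$ and $N/2\le n_m\le T/m\le6N$. A section of $b\ge h$ steps contains at least
\[
\Big\lfloor\frac{b-2m+2}m\Big\rfloor\ge\frac{b-3m+3}m\ge\frac b{2m}
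\]
clean indices.

Suppose first that $\psi=\lambda\sqrt L$. In this case we use a simpler test: reject if no ray from the origin passes within distance $C_1s_m\sqrt{\log(T/m)}$ of all $V_j^{(m)}$. On the event \eqref{eq:E1}, it accepts under $\mathcal E_0$. Under $\mathcal E_1(\theta)$, both $\mu_c$ and $\mu_{c+1}$ occur among the $\nu_j^{(m)}$. Every ray has distance at least $\frac14\sin(\theta/2)$ from one of them. So the test rejects on \eqref{eq:E1} if $\theta\ge C\lambda\sqrt L$.

Otherwise $\psi^6=\lambda^2\eps L$ and $\eps\le(\lambda^2L)^2$. We may assume $\psi\le1$, since the claim is empty otherwise for $C_*\ge\pi$. Multiplying $\eps\le(\lambda^2L)^2$ by $\eps\le(\lambda^2L)^{-1}$ gives $\eps^2\le\lambda^2L$. Also $\psi^2\le\lambda^2L\le\eps L\sqrt N$. Hence
\[
1\le\psi^2/\eps=(\lambda^2L/\eps^2)^{1/3}\le L\sqrt N.
\]
Thus $w:=\lceil4h\psi^2/\eps\rceil$ is admissible for large $N$, and $s_w\sqrt{\log(T/w)}\le\eps$. From $\lambda^2N^{-1/2}\le\eps\le\lambda^4L^2$ we get $\lambda\ge N^{-1/4}/L$. So $\eps\ge\lambda N^{-3/4}/L\ge\lambda/N$ for large $N$, and $\tau\le C\eps$.

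Write $\bar\nu=\sum_i\pi_i\mu_i$. The weights $\pi_i\ge0$ sum to one and are at most $1/(mn_m)$. By the count of clean indices,
\[
(1-\rho)^2r'^2-\|\bar\nu\|^2\le\sum_i\pi_i\|\mu_i-\bar\nu\|^2\le\frac{2H}{n_m}.
\]
As $(1-\rho)r'\ge1/4$, this yields $r'-\|\bar\nu\|\le\rho+8H/n_m$. By the first part of \eqref{eq:accept}, the right side is at most $C\eps$. The second part then gives $\theta^2\le Cw\eps/h\le C\psi^2$. \qed

\subsection{Theorem \ref{thm:k}}

For $k\ge T^{4/5}$, apply Theorem~\ref{thm:h} with $h=1$ and $\rho=0$. For smaller $k$ take
\[
m:=\lfloor T/(8k)\rfloor,\qquad w:=\big\lfloor\tfrac16Tk^{-5/6}(\log k)^{1/3}\big\rfloor.
\]
For large $T$ these scales are admissible, $8k-1\le n_m\le16k$, and $\tau\le C\eps$.

Each change point spoils at most two indices. So at least half of the indices are clean and satisfy $\|\nu_j^{(m)}\|=r'$. Hence $H\ge\frac12n_m(r'-\|\bar\nu\|)^2$. Now \eqref{eq:accept} gives first $r'-\|\bar\nu\|\le Cs_mn_m^{-1/4}\le C\eps$, and then $\theta^2\le Cw\eps\le C\psi^2$. \qed

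\section{Lower bounds in Theorems \ref{thm:h} and \ref{thm:k}}\label{app:ratelower}

\subsection{The common construction}

By monotonicity in $\theta$, it suffices to treat $\theta=c_*\min\{1,\psi\}$ with $c_*\le1$. We will choose a small constant $c_0\le1/2$ first, and $c_*$ afterwards. For an integer $q\ge1$ put
\[
\gamma:=1-\cos(\theta/2)\le\frac{\theta^2}8,\qquad W:=\Big\lceil\frac\gamma{c_0q\eps}\Big\rceil,\qquad\eps_0:=\frac\gamma{qW}\le c_0\eps.
\]
The null EP is $e_i^0:=(i(1-\eps_0),0)^t$. It lies in $\mathcal E_0$ because $\eps_0\le1/8$.

Divide time into \emph{cells} of $q$ slots, each slot having $2h$ steps. Define $\beta\in(0,\theta]$ by $1-\cos(\beta/2)=q\eps_0$. Independently in each cell, place a tent of unit steps, angle $\beta$ and half-length $h$ in a uniformly chosen slot, with a uniform sign. Let all other steps be $(1,0)^t$. We call this random path the \emph{background}. It meets $e^0$ at the end of every cell, and every step has expected delay $\eps_0$. The standardised deviations $\xi_j$ on the cells are therefore independent and centred.

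A \emph{window} consists of $W$ consecutive cells. With $N=T/h$, the interval $[T/4,3T/4]$ contains
\begin{equation}\label{eq:M}
M\ge\frac N{4(q+\theta^2/(c_0\eps))}-2
\end{equation}
disjoint windows. Choose one uniformly. Replace its steps by a tent of unit steps, angle $\theta$ and half-length $h$, followed by steps $(1,0)^t$. The delay of the window remains $2h\gamma$, and the path now has a $\theta$-turn.

In this window, the longitudinal deviation from $e^0$ is at most $2h\gamma$ at each of $2hqW$ points. The transverse deviation is at most $h\theta/2$ and affects at most $2h$ points. With $\lambda=\sigma h^{-3/2}$, the standardised deviation in the window thus has squared norm at most
\begin{equation}\label{eq:F}
\lambda^{-2}\big(8qW\gamma^2+\theta^2/2\big)\le F:=\lambda^{-2}\Big(\theta^2+q\theta^4+\frac{\theta^6}{c_0\eps}\Big).
\end{equation}

Suppose that $\|\xi_j\|\le1$ for all $j$ and that all constructed paths belong to the class in question. Conditionally on the chosen window, Lemma~\ref{lem:mix}(a) bounds the change in total variation when the background is replaced by $e^0$. Lemma~\ref{lem:mix}(b) with $p=2$ then compares the remaining mixture with the null law. The risk is at least one minus the total variation distance, so
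\begin{equation}\label{eq:risk}
R_{h,\rho,k}(\theta)\ge1-\tfrac12\sqrt{\exp(\Gamma)-1}-4\sqrt{\exp(F)/M},
\end{equation}
where $\Gamma=\sum_j\E\langle\xi_j,\xi_j'\rangle^2$.

\subsection{Theorem \ref{thm:h}}

Take $q=1$. If $\rho\ge\lambda^2N^{-1/2}$, then $\eps_0\le\rho$. In this case we use $e^0$ itself as the background. All constructed paths lie in $\mathcal E_1(\theta)$, and $\Gamma=0$.

Otherwise $\eps_0\le2c_0\lambda^2N^{-1/2}$. To keep the last section long enough, use only $\lfloor(T-h)/(2h)\rfloor$ ordinary cells. The remaining steps, between $h$ and $3h$ in number, form a last cell. They have unit length and a common direction $\pm\beta/2$ with a uniform sign. All constructed paths then lie in $\mathcal E_1(\theta)$. The background has no longitudinal deviation, each $\xi_j$ is centred, and
\[
\|\xi_j\|^2\le27h^3\sin^2(\beta/2)/\sigma^2\le54\eps_0/\lambda^2\le108c_0N^{-1/2}.
\]
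There are at most $N$ cells, so $\Gamma\le(108c_0)^2$.

Choose $c_0$ so small that $\|\xi_j\|\le1$ and the term with $\Gamma$ in \eqref{eq:risk} is at most $\delta/2$. By \eqref{eq:psi} and \eqref{eq:F},
\[
F\le(2c_*^2+c_*^6/c_0)\log N\le\tfrac14\log N
\]
for small $c_*$. Moreover $\theta^2/\eps\le\sqrt N\log N$, so \eqref{eq:M} gives $M\ge N^{1/3}$ for large $N$. The last term in \eqref{eq:risk} is then at most $4N^{-1/24}$, which is below $\delta/2$ for $N\ge N_0$. \qed

\subsection{Theorem \ref{thm:k}}

Here $h=1$ and $\lambda=\sigma$. First let $k_0\le k\le T^{4/5}$, where $k_0\ge12$ is a large constant. Take $q:=\lceil2T/k\rceil\le3T/k$ and cut the last cell at time $T$. There are at most $k/4+1$ cells, and each tent creates at most three change points. So all constructed paths lie in $\mathcal E_1(\theta)$.

The longitudinal part of $\xi_j$ has squared norm at most $8q^3\eps_0^2/\sigma^2$. The transverse part has at most one nonzero coordinate, whose square is at most $2q\eps_0/\sigma^2$. Two independent copies share this coordinate with probability at most $1/q$. Since $\eps_0\le c_0k^{5/4}T^{-3/2}\le c_0T^{-1/2}$, we obtain
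\[
\|\xi_j\|^2\le C(q^3\eps_0^2+q\eps_0)\le Cc_0,\qquad
\Gamma\le Ck(q^6\eps_0^4+q\eps_0^2)\le Cc_0^2,
\]
where $C$ depends only on $\sigma$. Choose $c_0$ as before.

Next, $\theta^2\le c_*^2$, $q\theta^4\le3c_*^4k^{-1/6}(\log k)^{2/3}$ and $\theta^6/\eps\le c_*^6\log k$. Thus $F\le\frac14\log k$ for small $c_*$. Also $\theta^2/\eps\le Tk^{-5/6}(\log k)^{1/3}$, so \eqref{eq:M} gives $M\ge\sqrt k$ if $k_0$ is large. The last term in \eqref{eq:risk} is at most $4k^{-1/8}$, which is below $\delta/2$ after increasing $k_0$.

For $k>T^{4/5}$, use the smaller class with $\lfloor T^{4/5}\rfloor$ change points. This changes $\psi$ only by a bounded factor.

Finally, let $3\le k<k_0$, so that $\theta\le Cc_*T^{-1/4}$. Compare the straight EP of unit speed with the EP that has one tent of angle $\theta$ and half-length $1$ in the middle. Their squared distance is at most $4T\gamma^2+\theta^2/4\le Cc_*^2$. For small $c_*$, the two laws are within total variation distance $\delta$. \qed

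\end{document}
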